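\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemmaA}{Lemma}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcoth}{arcoth}

\title{Discounting Never Increases the Time Constant\\ of Trust Region Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The performance bounds behind trust region methods contain a time constant, which converts a change of policy into a change of state distribution. In the unified bound of Ma et al.\ (2021), this constant rises with the discount factor $\gamma$ to twice its average-reward value and then falls. This suggests that mild discounting can make a Markov chain more sensitive than no discounting at all. In this paper, we ask whether any chain behaves in this way, and we prove that none does. Firstly, we show that the optimal time constant of every finite irreducible chain is strictly increasing in $\gamma$, and we bound it sharply from both sides in terms of its average-reward value. Secondly, we show that any two discounted state distributions of a chain with Kemeny's constant $\kappa$ share mass at least $\gamma^{\kappa-1/2}$. Hence, for integer $\kappa$, the worst-case time constant is $\gamma+\gamma^2+\dots+\gamma^{\kappa-1}$ up to an additive error of $1/2$. Finally, exactly solvable examples show where the earlier estimates lose. The results need neither reversibility nor aperiodicity, and they apply equally to the condition number of PageRank as a function of the damping factor.
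\end{abstract}

\section{Introduction}

Trust region methods in reinforcement learning evaluate a new policy on states sampled from the old one~\cite{kakade,trpo,cpo}. The resulting error depends on how far the state distribution moves, and this distance is bounded by the distance between the policies multiplied by a \emph{time constant}. With a discount factor $\gamma<1$, the classical time constant is $\gamma/(1-\gamma)$~\cite{cpo}. With the average criterion it can be taken to be $\kappa-1$, where $\kappa$ is Kemeny's constant of the new policy~\cite{zhang}.

Ma, Tang, Xia, Yang and Zhao~\cite{ma} joined the two results with the constant
\begin{equation}\label{eq:ma}
\xi_\gamma=\min\left\{\frac{\gamma}{1-\gamma},\ \left|\frac{\gamma(\kappa-1)}{1-(1-\gamma)\kappa}\right|\right\}.
\end{equation}
They pointed out that $\xi_\gamma$ is not monotone. It reaches $2(\kappa-1)$ at $\gamma=1-1/(2\kappa-1)$ and then drops to $\kappa-1$ at $\gamma=1$. They read this peak as a reason to prefer the average criterion to a large discount factor.

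Does the peak belong to Markov chains, or only to the bound? Other evidence suggests that it could be real. The spectral estimate of Dai and Gluzman~\cite{dai} can also exceed its average-reward value by a factor approaching two. The standard comparison between the spans of discounted and average-reward value functions loses a factor of two as well~\cite{wei}, and for a fixed reward this loss is unavoidable. Both effects occur on a deterministic cycle (Section~\ref{sec:examples}).

In this paper, we prove that the optimal time constant nevertheless has no peak for any chain (Theorem~\ref{thm:mono}). The proof changes the reward together with the discount factor. From the worst reward at one discount factor, an optimal stopping problem constructs a reward that is at least as bad at any larger one. We then find the curve that should replace (\ref{eq:ma}) when only $\kappa$ and $\gamma$ are known (Theorem~\ref{thm:kemeny} and Proposition~\ref{prop:sharp}). It is essentially the geometric series for $\gamma/(1-\gamma)$, cut off after $\kappa-1$ terms. Both results give tighter policy improvement bounds than (\ref{eq:ma}) for every $0<\gamma<1$.

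\section{Preliminaries}

\subsection{Markov Chains with Discounting}

Let $P$ be an irreducible stochastic matrix on a finite set $\mathcal S$ with $|\mathcal S|\ge2$, and let $d$ be its steady-state distribution. Distributions are row vectors, $\one$ is the all-ones column vector, and operations on functions are pointwise. For $\gamma\in(0,1]$, the \emph{discounted fundamental matrix} is $Z_\gamma=(I-\gamma P+\gamma\one d)^{-1}$, which is continuous in $\gamma$. Let $H(x,y)$ be the mean hitting time of $y$ from $x$, with $H(x,x)=0$. With the convention of~\cite{ma}, \emph{Kemeny's constant}~\cite{kemeny} is
\begin{equation}\label{eq:kemeny}
\kappa=1+\sum_y d(y)H(x,y)=1+\sum_{i\ge2}\frac1{1-\lambda_i},
\end{equation}
where $x$ is any state and $\lambda_2,\lambda_3,\dots$ are the eigenvalues of $P$ other than $1$.

For a matrix $B$ with equal row sums, the \emph{ergodicity coefficient} has three standard expressions:
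\begin{equation}\label{eq:tau}
\tau(B):=\frac12\max_{x,y}\|B(x,\cdot)-B(y,\cdot)\|_1
=\max_{\mu\one=0,\ \|\mu\|_1=1}\|\mu B\|_1
=\max_{0\le f\le1}\spn(Bf),
\end{equation}
where $\spn(u)=\max u-\min u$. For $\gamma\in(0,1)$, define
\[
G_\gamma:=(1-\gamma)(I-\gamma P)^{-1},\qquad \theta_\gamma:=\tau(G_\gamma).
\]
Row $x$ of $G_\gamma$ is the discounted state distribution started from $x$, also called the personalized PageRank vector of $x$. Thus $1-\theta_\gamma$ is the least mass that two such distributions have in common. Since $G_\gamma$ is positive and invertible, $0<\theta_\gamma<1$.

\subsection{Trust Region Method}

Consider a finite Markov decision process (MDP) with reward $r$, transition probabilities $P(\cdot\mid s,a)$ and initial distribution $d_0$. We assume that it is \emph{ergodic}, meaning that every policy $\pi$ induces an irreducible matrix $P_\pi$. A subscript $\pi$ marks the quantities of this chain. Put $d_{\pi,\gamma}=d_0G_{\pi,\gamma}$ for $\gamma<1$ and $d_{\pi,1}=d_\pi$. The performance of $\pi$ is $\eta_{\pi,\gamma}=d_{\pi,\gamma}r_\pi$, where $r_\pi$ is the vector of expected rewards. Up to additive constants, the value functions are $V_{\pi,\gamma}=Z_{\pi,\gamma}r_\pi$ and $Q_{\pi,\gamma}(s,a)=r(s,a)+\gamma P(\cdot\mid s,a)V_{\pi,\gamma}$. The advantage is $A_{\pi,\gamma}(s,a)=Q_{\pi,\gamma}(s,a)-\mathbb E_{a'\sim\pi}Q_{\pi,\gamma}(s,a')$.

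For a second policy $\pi'$, the surrogate objective and the policy distance are
\[
L_{\pi,\gamma}(\pi')=\mathbb E_{s\sim d_{\pi,\gamma},\,a\sim\pi'}[A_{\pi,\gamma}(s,a)],
\qquad
\bar D_\gamma=\mathbb E_{s\sim d_{\pi,\gamma}}\big[\TV(\pi'(\cdot\mid s)\,\|\,\pi(\cdot\mid s))\big],
\]
where $\TV$ is half the $\ell_1$ distance. With $\epsilon_\gamma=\max_s|\mathbb E_{a\sim\pi'}A_{\pi,\gamma}(s,a)|$, the performance difference formula gives~\cite[Proposition~1]{ma}
\begin{equation}\label{eq:surrogate}
|\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')|\le2\epsilon_\gamma\,\TV(d_{\pi',\gamma}\,\|\,d_{\pi,\gamma}).
\end{equation}

\section{The Time Constant with Discounted and Average Criteria}

This section identifies the optimal time constant, compares it across discount factors, and bounds it by Kemeny's constant. The proofs are in Appendix~\ref{app:proofs}.

\subsection{General Formulation}

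Define
\begin{equation}\label{eq:xistar}
\xi^*_\gamma=\xi^*_\gamma(P):=\gamma\,\tau(Z_\gamma),
\qquad\text{so that}\qquad
\xi^*_\gamma=\frac{\gamma}{1-\gamma}\,\theta_\gamma\quad\text{for }\gamma<1.
\end{equation}
The second formula holds because $Z_\gamma$ and $(I-\gamma P)^{-1}$ agree on row vectors of sum zero. The next proposition shows that $\xi^*_\gamma$ is the quantity to study. Its inequality is due to Dai and Gluzman~\cite{dai}, and its optimality statement is an MDP version of the one in~\cite{kns,dai}.

\begin{proposition}\label{prop:opt}
Let $\gamma\in(0,1]$. In every ergodic MDP, any two policies $\pi,\pi'$ with $P_{\pi'}=P$ satisfy
\[
\TV(d_{\pi',\gamma}\,\|\,d_{\pi,\gamma})\le\xi^*_\gamma(P)\,\bar D_\gamma .
\]
For each $P$ and $\gamma$, no smaller constant has this property.
\end{proposition}

\subsection{Monotonicity in the Discount Factor}

Our first main result answers the question of the introduction.

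\begin{theorem}\label{thm:mono}
For every irreducible $P$, the following statements hold.
\begin{enumerate}
\item[(a)] The ratio $\artanh(\theta_\gamma)/\log(1/\gamma)$ is nondecreasing on $(0,1)$ and tends to $\xi^*_1$ as $\gamma\to1$.
\item[(b)] The time constant $\xi^*_\gamma$ is strictly increasing on $(0,1]$.
\item[(c)] For $\gamma\in(0,1)$,
\begin{equation}\label{eq:twosided}
\frac{\gamma\,\xi^*_1}{\gamma+(1-\gamma)\xi^*_1}
\ \le\ \xi^*_\gamma\ \le\
\frac{\gamma}{1-\gamma}\tanh\Big(\xi^*_1\log\frac1\gamma\Big).
\end{equation}
Two-state chains attain the lower bound for all $\gamma$. Deterministic cycles of even length attain the upper bound for all $\gamma$.
\end{enumerate}
\end{theorem}

The lower bound is a consequence of the resolvent identity. The substance of the theorem is (a), whose proof runs as follows. A function $u$ equals $G_\gamma f$ for some reward $0\le f\le1$ exactly when $\gamma Pu\le u$ and $\gamma P(1-u)\le1-u$. For $0<\rho<1$, Jensen's inequality shows that $u^\rho$ satisfies the first condition at the larger discount factor $\gamma^\rho$, and that $1-(1-u)^\rho$ satisfies the second. After rescaling, one of these functions lies above the other and they agree at the extremes of $u$. An optimal stopping problem then yields a function between them that satisfies both conditions.

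\begin{remark}
By (b) and (\ref{eq:twosided}), $\xi^*_\gamma$ lies between one half of $\min\{\xi^*_1,\gamma/(1-\gamma)\}$ and that minimum. So the average-reward constant determines the whole curve within a factor of two.
\end{remark}

\begin{remark}
By (b), every upper bound on the condition number $\tau(Z_1)$ of the steady-state distribution is also a valid time constant at every discount factor. In particular, the average criterion never has a smaller optimal time constant than a discounted one. This concerns the time constant only: the factors $\epsilon_\gamma$ and $\bar D_\gamma$ also vary with $\gamma$, and the sampling argument and experiments of~\cite{ma} in favor of the average criterion are unaffected.
\end{remark}

\subsection{Policy Improvement Bound with Kemeny's Constant}

Seneta~\cite{seneta93} proved that $\xi^*_1\le\kappa-1$. With Theorem~\ref{thm:mono}, this already removes the peak from (\ref{eq:ma}). The combination is not sharp, however, because the cycles that are extremal in (\ref{eq:twosided}) have $\xi^*_1\approx\kappa/2$. Our second main result uses Kemeny's constant directly.

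\begin{theorem}\label{thm:kemeny}
For every irreducible $P$, every $\gamma\in(0,1)$ and all states $x,y$,
\[
\sum_s\min\{G_\gamma(x,s),G_\gamma(y,s)\}\ \ge\
\omega_\gamma(\kappa):=\max\Big\{\gamma^{\kappa-1/2},\ \exp\Big(-\frac{1-\gamma}{\gamma}(\kappa-1)\Big)\Big\}.
\]
Equivalently, $\xi^*_\gamma\le\frac{\gamma}{1-\gamma}\big(1-\omega_\gamma(\kappa)\big)$.
\end{theorem}

To prove it, we pass to continuous time and shorten the holding time of one state. This always decreases Kemeny's constant. We show that, at one of the two states whose discounted distributions are farthest apart, the decrease pays for the change in the logarithm of their common mass. The chain can therefore be shrunk until a state disappears, and induction applies.

The next proposition shows that little room is left.

\begin{proposition}\label{prop:sharp}
For an integer $k\ge1$ and $\gamma\in(0,1)$, let $\Xi_\gamma(k)$ be the supremum of $\xi^*_\gamma(P)$ over all irreducible $P$ with $\kappa-1\le k$. Then
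\[
\gamma+\gamma^2+\dots+\gamma^k\ \le\ \Xi_\gamma(k)\ \le\ \gamma+\gamma^2+\dots+\gamma^k+\frac12 .
\]
Moreover, Theorem~\ref{thm:kemeny} becomes false if $\gamma^{\kappa-1/2}$ is replaced by $\gamma^{\kappa-c}$ for any $c>1/2$.
\end{proposition}

\begin{remark}
Let $k=\kappa-1\to\infty$ with $(1-\gamma)k\to z>0$. Then $\Xi_\gamma(k)/k\to(1-e^{-z})/z$, whereas $\xi_\gamma/k\to\min\{1/z,1/|1-z|\}$. At the peak $z=1/2$, the first limit is about $0.79$ and the second is $2$.
\end{remark}

Inserting Proposition~\ref{prop:opt} and the two theorems into (\ref{eq:surrogate}) gives the performance bound.

\begin{corollary}\label{cor:policy}
For any two policies $\pi,\pi'$ and any $\gamma\in(0,1)$,
\[
|\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')|\le2\epsilon_\gamma\,\bar\xi_\gamma\,\bar D_\gamma,
\]
where
\[
\bar\xi_\gamma=\frac{\gamma}{1-\gamma}\min\Big\{1-\omega_\gamma(\kappa_{\pi'}),\ \tanh\Big(\xi^*_1(P_{\pi'})\log\frac1\gamma\Big)\Big\}.
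\]
Furthermore, $\bar\xi_\gamma<\min\{\gamma/(1-\gamma),\kappa_{\pi'}-1\}\le\xi_\gamma$.
\end{corollary}

\section{Related Work}

Seneta~\cite{seneta91,seneta93} introduced $\tau(Z_1)$ as a condition number for the steady-state distribution and bounded it by $\kappa-1$. Hunter~\cite{hunter} derived the corresponding perturbation bound from mean first passage times, and Ortner~\cite{ortner} obtained it from the span of the bias. Kirkland, Neumann and Sze~\cite{kns} proved that ergodicity coefficients are the smallest condition numbers. These results concern a single undiscounted chain. Zhang and Ross~\cite{zhang} brought Kemeny's constant into trust region theory.

The closest works are those of Ma et al.~\cite{ma} and Dai and Gluzman~\cite{dai}. The latter identified $\xi^*_\gamma$, observed its continuity at $\gamma=1$, and estimated it through a minorization condition and through the spectral bound
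\begin{equation}\label{eq:spectral}
\xi^*_\gamma\le\sum_{i\ge2}\frac{\gamma}{1-\gamma\lambda_i}.
\end{equation}
When the spectrum is real, (\ref{eq:spectral}) implies $\xi^*_\gamma\le\kappa-1$. In general it does not, and in neither case does it compare $\xi^*_\gamma$ with $\xi^*_1$. The argument of Wei et al.~\cite{wei} for value functions gives such a comparison with a factor of two. We know of no earlier proof of monotonicity, or of a sharp bound in terms of $\kappa$ and $\gamma$.

Several of our tools are classical. Lemma~\ref{lem:sandwich} is a discrete form of the Lewy--Stampacchia estimate for obstacle problems~\cite{ls}. Theorem~\ref{thm:kemeny} uses stochastic complements~\cite{meyer}. Their effect on Kemeny's constant was studied by Bini et al.~\cite{bini}, whose formula for periodic chains contains our identity (\ref{eq:subdiv}). The quantity $h_x$ in the proof of Lemma~\ref{lem:twopoint} is the continuous-time analogue of Kirkland's accessibility index~\cite{kirkland}.

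\section{Examples}\label{sec:examples}

We use the deterministic cycle $j\mapsto j+1 \pmod n$ of even length $n=2m$ to compare the bounds and to show why the reward must change in the proof of Theorem~\ref{thm:mono}.

\subsection{Comparison to Earlier Bounds}

On the cycle, $\kappa=m+1/2$ and $G_\gamma(0,j)=(1-\gamma)\gamma^j/(1-\gamma^n)$ for $0\le j<n$. Row $0$ exceeds row $l$ exactly on $\{0,\dots,l-1\}$, so their total variation distance is $(1-\gamma^l)(1-\gamma^{n-l})/(1-\gamma^n)$. This is largest at $l=m$. Hence
\begin{equation}\label{eq:cycle}
\theta_\gamma=\frac{1-\gamma^m}{1+\gamma^m}=\tanh\Big(\frac m2\log\frac1\gamma\Big),\qquad \xi^*_1=\frac m2 .
\end{equation}
Taking the trace of $G_\gamma$ shows that the right side of (\ref{eq:spectral}) is $\gamma n/(1-\gamma^n)-\gamma/(1-\gamma)$. At $\gamma=1-n^{-1/2}$ this is asymptotic to $2(\kappa-1)$, so the spectral bound has a peak of its own. Table~\ref{tab:cycle} evaluates the formulas for $n=100$.

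\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
Discount factor $\gamma$ & 0.9 & 0.98 & 0.99 & 0.999 & $\to1$\\
\midrule
Achiam et al.~\cite{cpo} & 9.00 & 49.00 & 99.00 & 999.00 & $\infty$\\
Ma et al., (\ref{eq:ma}) & 9.00 & 49.00 & 99.00 & 52.08 & 49.50\\
Spectral bound (\ref{eq:spectral}) & 81.00 & 63.98 & 57.16 & 50.28 & 49.50\\
Theorem~\ref{thm:kemeny} & 8.95 & 31.16 & 38.95 & 48.29 & 49.50\\
Theorem~\ref{thm:mono} (equal to $\xi^*_\gamma$ here) & 8.91 & 22.84 & 24.36 & 24.98 & 25.00\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the time constant of the cycle with 100 states.}
\label{tab:cycle}
\end{table}

\subsection{A Fixed Reward}

Give the cycle reward $1$ at state $0$, reward $-1$ at state $m$, and reward $0$ elsewhere. The discounted value function has its extremes $\pm1/(1+\gamma^m)$ at these two states. Its span $2/(1+\gamma^m)$ \emph{decreases} from $2$ to $1$ as $\gamma$ goes from $0$ to $1$. Even after multiplication by $\gamma$, it approaches twice its average-reward value when $\gamma=1-m^{-1/2}$ and $m\to\infty$. By (\ref{eq:tau}), $\xi^*_\gamma$ is the maximum of $\gamma\spn(Z_\gamma f)$ over rewards $0\le f\le1$. So individual rewards can show the full factor-two peak, while their maximum is always increasing.

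\section{Conclusion}

In this paper, we determine how the time constant of trust region methods depends on the discount factor. For each chain it increases strictly with $\gamma$ and stays between two sharp curves set by its average-reward value. Over all chains with Kemeny's constant at most an integer $\kappa$, its supremum is within $1/2$ of $\gamma+\dots+\gamma^{\kappa-1}$. We have not decided whether the supremum equals this sum exactly.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

\subsubsection{Continuous-time chains}

We call $\Lambda$ a \emph{Laplacian} if $-\Lambda$ generates an irreducible continuous-time Markov chain on a finite set. Thus $\Lambda\one=0$ and the off-diagonal entries are nonpositive. The $1\times1$ zero matrix is allowed. Let $d$ be the stationary distribution and $\Lambda^\#$ the group inverse, so that $\Lambda^\#\Lambda=I-\one d$. Put $K(\Lambda)=\tr\Lambda^\#$. This is the sum of the reciprocals of the nonzero eigenvalues of $\Lambda$. These eigenvalues have positive real parts, so $K(\Lambda)\ge0$. By (\ref{eq:kemeny}), $K(I-P)=\kappa-1$. Since $0$ is a simple eigenvalue, as $t\to0$ we have
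\begin{align}
R(t):=(tI+\Lambda)^{-1}&=t^{-1}\one d+\Lambda^\#+O(t),\label{eq:laurent}\\
\det(tI+\Lambda)&=c\,t\,\big(1+K(\Lambda)t+O(t^2)\big)\quad\text{for some }c>0.\label{eq:det}
\end{align}

\subsubsection{Stochastic complements}

We use the following standard facts about irreducible M-matrices (see~\cite{meyer} for the complements). Partition the states into nonempty sets $B$ and $O$. Then $\det\Lambda_{OO}>0$, and $\exp(-v\Lambda_{OO})$ is nonnegative and decays exponentially as $v\to\infty$. The matrix $-\Lambda_{OO}^{-1}\Lambda_{OB}$ of hitting probabilities is stochastic. The Schur complement $\Lambda_{BB}-\Lambda_{BO}\Lambda_{OO}^{-1}\Lambda_{OB}$ is the Laplacian of the chain watched on $B$, and the restriction of $d$ to $B$ is a left null vector of it. Finally, if $M\ne0$ is a nonnegative diagonal matrix, then $M+\Lambda$ has an entrywise positive inverse.

\subsection{Main Results}

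Lemmas~\ref{lem:sandwich} and~\ref{lem:compare} lead to Theorem~\ref{thm:mono}. Lemmas~\ref{lem:twopoint} and~\ref{lem:exp} lead to Theorem~\ref{thm:kemeny}.

\begin{lemmaA}\label{lem:sandwich}
Let $\beta\in(0,1)$, and let $g_-\le g_+$ be functions with $\beta Pg_+\le g_+$ and $\beta P(1-g_-)\le1-g_-$. Then there is a function $0\le f\le1$ with $g_-\le G_\beta f\le g_+$.
\end{lemmaA}

\begin{proof}
The map $w\mapsto\max\{g_-,\beta Pw\}$ is a contraction in the maximum norm. It preserves the set $\{w:g_-\le w\le g_+\}$, because $\beta Pw\le\beta Pg_+\le g_+$ there. Let $w$ be its fixed point in this set. Then $w\ge\beta Pw$. Also
\[
g_-\le1-\beta+\beta Pg_-\le1-\beta+\beta Pw,
\]
so $w=\max\{g_-,\beta Pw\}\le1-\beta+\beta Pw$. Hence $f=(w-\beta Pw)/(1-\beta)$ takes values in $[0,1]$, and $w=G_\beta f$.
\end{proof}

\begin{lemmaA}\label{lem:compare}
Let $\gamma,\rho\in(0,1)$ and $\beta=\gamma^\rho$. Then $\theta_\beta\ge\tanh(\rho\artanh\theta_\gamma)$.
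\end{lemmaA}

\begin{proof}
By (\ref{eq:tau}), there is $0\le f\le1$ such that $u=G_\gamma f$ has span $\theta_\gamma$. Put $a=\min u$ and $b=\max u$. Since $\theta_\gamma>0$, the function $f$ is not constant. Since $G_\gamma$ is positive, it follows that $0<a<b<1$.

From $u=(1-\gamma)f+\gamma Pu$ we get $\gamma Pu\le u$ and $\gamma P(1-u)\le1-u$. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\beta P(u^\rho)\le(\gamma Pu)^\rho\le u^\rho,\qquad \beta P\big((1-u)^\rho\big)\le(1-u)^\rho .
\end{equation}
Define
\[
U_+=\frac{u^\rho-a^\rho}{b^\rho-a^\rho},\qquad
U_-=\frac{(1-a)^\rho-(1-u)^\rho}{(1-a)^\rho-(1-b)^\rho}.
\]
Both equal $0$ where $u=a$ and $1$ where $u=b$. As functions of $u$, the first is concave and the second is convex. Therefore $U_-\le(u-a)/(b-a)\le U_+$. Now put
\[
C_0=\frac{a^\rho}{b^\rho-a^\rho},\qquad
C_1=\frac{(1-b)^\rho}{(1-a)^\rho-(1-b)^\rho},\qquad
g_\pm=\frac{C_0+U_\pm}{1+C_0+C_1}.
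\]
Then $g_+$ is a positive multiple of $u^\rho$, and $1-g_-$ is a positive multiple of $(1-u)^\rho$. By (\ref{eq:jensen}), Lemma~\ref{lem:sandwich} applies. The functions $g_-$ and $g_+$ coincide where $u=a$ and where $u=b$, so (\ref{eq:tau}) gives
\begin{equation}\label{eq:thetabeta}
\theta_\beta\ge\frac1{1+C_0+C_1}.
\end{equation}

It remains to bound $C_0+C_1$. For $z>1$, let $\Phi(z)=\coth(\rho\arcoth z)$. We have
\[
\Phi'(\coth v)=\rho\Big(\frac{\sinh v}{\sinh\rho v}\Big)^2\qquad(v>0).
\]
The ratio in parentheses has logarithmic derivative $\coth v-\rho\coth\rho v$, which is positive because $v\coth v$ is increasing. Since $\coth v$ is decreasing, $\Phi'$ is decreasing and $\Phi$ is concave. The identity $\arcoth\frac{b+a}{b-a}=\frac12\log\frac ba$, and the same identity for the pair $1-b<1-a$, give
\[
1+2C_0=\Phi\Big(\frac{a+b}{\theta_\gamma}\Big),\qquad
1+2C_1=\Phi\Big(\frac{2-a-b}{\theta_\gamma}\Big).
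\]
By concavity, $1+C_0+C_1\le\Phi(1/\theta_\gamma)=\coth(\rho\artanh\theta_\gamma)$. Substituting this into (\ref{eq:thetabeta}) proves the lemma.
\end{proof}

\begin{lemmaA}\label{lem:twopoint}
Let $\Lambda$ be a Laplacian, let $x\ne y$ be states, let $t>0$, and write $R=R(t)$. Then
\begin{equation}\label{eq:twopoint}
\frac{\Lambda^\#_{xx}}{R_{xx}-R_{yx}}+\frac{\Lambda^\#_{yy}}{R_{yy}-R_{xy}}\ge1,
\end{equation}
and both numerators and both denominators are positive.
\end{lemmaA}

\begin{proof}
\emph{Step 1: reduction to two states.} Let $B=\{x,y\}$ and let $O$ be its complement. For $i,j\in B$ put $k_{ij}(v)=\Lambda_{iO}\exp(-v\Lambda_{OO})\Lambda_{Oj}\ge0$, with $k_{ij}=0$ if $O$ is empty. The inverse of the block $R(t)_{BB}$ is the Schur complement $S(t)$, with entries
\[
S_{ij}(t)=t\delta_{ij}+\Lambda_{ij}-\int_0^\infty e^{-tv}k_{ij}(v)\,dv .
\]
The matrix $\diag(d_x,d_y)S(0)$ has zero row and column sums. So it equals $c\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, with $c>0$ by irreducibility. Replacing $(\Lambda,t)$ by $(\Lambda/c,t/c)$ multiplies both $R$ and $\Lambda^\#$ by $c$, so we may assume $c=1$. Then
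\[
\diag(d_x,d_y)S(t)=\begin{pmatrix}1+\psi_x(t)&-\phi_x(t)\\-\phi_y(t)&1+\psi_y(t)\end{pmatrix},
\qquad
\psi_i(t)=d_i\Big(t+\int_0^\infty(1-e^{-tv})k_{ii}(v)\,dv\Big).
\]
Here $\phi_x$ and $\phi_y$ are Laplace transforms of nonnegative measures on $[0,\infty)$ with exponential tails. These are probability measures, since $\phi_i(0)=1$. Put
\[
\alpha_i=1+\psi_i-\phi_i>0,\qquad
\Delta=(1+\psi_x)(1+\psi_y)-\phi_x\phi_y=(1+\psi_x)\alpha_y+\phi_y\alpha_x>0 .
\]
Inverting the $2\times2$ matrix gives
\begin{equation}\label{eq:block}
R_{xx}=\frac{d_x(1+\psi_y)}{\Delta},\qquad R_{xx}-R_{yx}=\frac{d_x\alpha_y}{\Delta}>0,
\end{equation}
and the same formulas hold with $x$ and $y$ exchanged.

\emph{Step 2: the numerators.} Put
\[
a_i=d_i\Big(1+\int_0^\infty v\,k_{ii}(v)\,dv\Big)>0,\qquad
w_i=\frac{d_i}2\int_0^\infty v^2k_{ii}(v)\,dv\ge0,\qquad w=w_x+w_y .
\]
The function $\psi_i$ is increasing. Since $1-e^{-z}\ge z-z^2/2$ for $z\ge0$,
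\begin{equation}\label{eq:psi}
\psi_i(z)\ge a_iz-w_iz^2\qquad(z\ge0),
\end{equation}
with equality up to $O(z^3)$ as $z\to0$. The product $\phi_x\phi_y$ is the Laplace transform of a random variable $T\ge0$. Write $\mathbb ET=2\ell$. As $z\to0$,
\[
\Delta(z)=(a_x+a_y+2\ell)z-\Big(w+\tfrac12\mathbb ET^2-a_xa_y\Big)z^2+O(z^3).
\]
Compare the first formula of (\ref{eq:block}) with (\ref{eq:laurent}). The leading terms give $a_x+a_y+2\ell=1$, and the constant terms give
\[
h_x:=\Lambda^\#_{xx}/d_x=a_y(1-a_x)+w+\tfrac12\mathbb ET^2 .
\]
Define $h_y$ in the same way. Put $p=a_x+\ell$ and $q=a_y+\ell$, so that $p+q=1$ and $p,q>\ell$. Since $a_y(1-a_x)=q^2-\ell^2$ and $\mathbb ET^2\ge4\ell^2$, we obtain
\begin{equation}\label{eq:h}
h_x\ge q^2+\ell^2+w>0,\qquad h_y\ge p^2+\ell^2+w>0 .
\end{equation}

\emph{Step 3: the inequality.} Let $\Sigma$ be the left side of (\ref{eq:twopoint}). By (\ref{eq:block}) and the arithmetic--geometric mean inequality,
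\begin{align}
\Sigma&=h_x\Big(1+\psi_x+\phi_y\frac{\alpha_x}{\alpha_y}\Big)+h_y\Big(1+\psi_y+\phi_x\frac{\alpha_y}{\alpha_x}\Big)\notag\\
&\ge(h_x+h_y)+(h_x\psi_x+h_y\psi_y)+2\sqrt{h_xh_y\phi_x\phi_y},\label{eq:three}
\end{align}
where all functions are evaluated at $t$. Put $\zeta=\min\{1,\ell t\}$. Jensen's inequality gives $\sqrt{\phi_x\phi_y}\ge e^{-\ell t}\ge1-\zeta$. With (\ref{eq:h}), the last term of (\ref{eq:three}) is therefore at least $2pq(1-\zeta)$.

For the middle term, let $\sigma=\sqrt{2/(q^2+\ell^2)}$. Since $q>\ell$, we have $\ell\sigma\le1$, and so $\zeta\sigma\le t$. By monotonicity of $\psi_x$, (\ref{eq:psi}) and (\ref{eq:h}),
\begin{align*}
h_x\psi_x(t)\ge(q^2+\ell^2)\,\psi_x(\zeta\sigma)
&\ge\zeta a_x\sqrt{2(q^2+\ell^2)}-2\zeta^2w_x\\
&\ge\zeta(p-\ell)(q+\ell)-2w_x .
\end{align*}
Adding the symmetric inequality gives $h_x\psi_x+h_y\psi_y\ge2\zeta(pq-\ell^2)-2w$. Hence
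\[
\Sigma\ge(p^2+q^2+2\ell^2+2w)+\big(2\zeta(pq-\ell^2)-2w\big)+2pq(1-\zeta)=1+2\ell^2(1-\zeta)\ge1 .\qedhere
\]
\end{proof}

\begin{lemmaA}\label{lem:exp}
Every Laplacian $\Lambda$ satisfies $1-\tau\big((I+\Lambda)^{-1}\big)\ge\exp(-K(\Lambda))$.
\end{lemmaA}

\begin{proof}
We use induction on the number $n$ of states. For $n=1$ both sides equal $1$. Let $n\ge2$.

\emph{Step 1: scaling the holding times.} For $m\in[0,1]^n\setminus\{0\}$, put
\[
M=\diag(m),\qquad G(m)=(M+\Lambda)^{-1}M,\qquad \omega(m)=1-\tau(G(m)).
\]
The matrix $G(m)$ is stochastic and has a positive column, so $\omega(m)>0$. Expand
\[
\det(tM+\Lambda)=c_1(m)t+c_2(m)t^2+\cdots,\qquad\text{and put}\qquad k(m)=c_2(m)/c_1(m).
\]
Here $c_2$ is a quadratic form. The form $c_1$ is linear, and its coefficients are the principal minors of $\Lambda$ of order $n-1$, which are positive. Thus $\omega$ and $k$ are continuous, and $k(m)\to0$ as $m\to0$. Multiplying $\Lambda G(m)=M(I-G(m))$ by $\Lambda^\#$ gives
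\[
G(m)=\one d\,G(m)+\Lambda^\#M(I-G(m)).
\]
The first term has identical rows and the second tends to $0$, so $\omega(m)\to1$ as $m\to0$. With $\omega(0)=1$ and $k(0)=0$, both functions are continuous on $[0,1]^n$.

Let $m\ne0$ have support $B$ with complement $O$, and define a Laplacian on $B$ by
\[
\Lambda_m=M_{BB}^{-1}\big(\Lambda_{BB}-\Lambda_{BO}\Lambda_{OO}^{-1}\Lambda_{OB}\big).
\]
If $O$ is empty, this means $\Lambda_m=M^{-1}\Lambda$. By the Schur determinant formula, $\det(tM+\Lambda)$ is a positive constant times $\det(tI+\Lambda_m)$. The columns of $G(m)$ indexed by $O$ vanish, and
\[
G(m)_{BB}=(I+\Lambda_m)^{-1},\qquad G(m)_{OB}=-\Lambda_{OO}^{-1}\Lambda_{OB}\,G(m)_{BB}.
\]
So the rows indexed by $O$ are convex combinations of those indexed by $B$. With (\ref{eq:det}), we conclude that
\begin{equation}\label{eq:face}
k(m)=K(\Lambda_m),\qquad \omega(m)=1-\tau\big((I+\Lambda_m)^{-1}\big).
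\end{equation}

\emph{Step 2: a minimizer has a zero coordinate.} Fix $\varepsilon>0$, and let $m$ minimize
\[
F=\log\omega+(1+\varepsilon)k
\]
over $[0,1]^n$. Suppose that all coordinates of $m$ are positive. Write $\Gamma=M^{-1}\Lambda$ and $R=(I+\Gamma)^{-1}=G(m)$. Choose $0\le f\le1$ and $x\ne y$ such that $u=Rf$ satisfies $u_x-u_y=\tau(R)$. Then $\omega(m)=(1-u_x)+u_y$. At least one of the inequalities
\begin{equation}\label{eq:choice}
(R_{xx}-R_{yx})(1-u_x)\le\omega(m)\Gamma^\#_{xx},\qquad
(R_{yy}-R_{xy})\,u_y\le\omega(m)\Gamma^\#_{yy}
\end{equation}
holds. Otherwise, dividing by the resolvent differences, adding, and applying Lemma~\ref{lem:twopoint} to $\Gamma$ would give $(1-u_x)+u_y>\omega(m)$. Replacing $(f,x,y)$ by $(1-f,y,x)$ if necessary, we may assume that the first inequality holds.

For small $\delta>0$, let $m^\delta$ be $m$ with its coordinate $x$ multiplied by $1-\delta$. Let $N=I-\delta E_{xx}$, where $E_{xx}$ is the diagonal matrix unit. The function $u^\delta=G(m^\delta)f$ solves $(N+\Gamma)u^\delta=Nf$, so
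\[
u^\delta_i=u_i-\delta R_{ix}(f_x-u_x)+O(\delta^2).
\]
Using $f_x\le1$, $R_{xx}>R_{yx}$ and (\ref{eq:choice}), we obtain
\begin{equation}\label{eq:omegastep}
\omega(m^\delta)\le1-u^\delta_x+u^\delta_y\le\omega(m)\big(1+\delta\Gamma^\#_{xx}\big)+O(\delta^2).
\end{equation}
Let $\tilde d$ be the stationary distribution of $\Gamma$. The matrix determinant lemma and (\ref{eq:laurent}) give
\begin{align*}
\det(tN+\Gamma)&=\det(tI+\Gamma)\Big(1-\delta t\,\big[(tI+\Gamma)^{-1}\big]_{xx}\Big)\\
&=\det(tI+\Gamma)\big(1-\delta\tilde d_x-\delta\Gamma^\#_{xx}t+O(t^2)\big).
\end{align*}
Taking the ratio of the coefficients of $t^2$ and $t$ yields
\begin{equation}\label{eq:kstep}
k(m^\delta)=k(m)-\frac{\delta\Gamma^\#_{xx}}{1-\delta\tilde d_x}\le k(m)-\delta\Gamma^\#_{xx}.
\end{equation}
By (\ref{eq:omegastep}) and (\ref{eq:kstep}), $F(m^\delta)\le F(m)-\varepsilon\delta\Gamma^\#_{xx}+O(\delta^2)$. Since $\Gamma^\#_{xx}>0$ by Lemma~\ref{lem:twopoint}, this contradicts minimality.

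\emph{Step 3: induction.} If the minimizer is $m=0$, then $F(m)=0$. Otherwise $\Lambda_m$ has fewer than $n$ states, and (\ref{eq:face}) with the induction hypothesis gives $F(m)\ge\varepsilon k(m)\ge0$. In both cases $F(1,\dots,1)\ge0$. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

We now prove the statements of the main text in order.

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
For $\gamma\in(0,1]$, both $d_{\pi',\gamma}(I-\gamma P)$ and $d_{\pi,\gamma}(I-\gamma P_\pi)$ equal $(1-\gamma)d_0$. The difference of the two distributions has sum zero, so
\begin{equation}\label{eq:perturb}
d_{\pi',\gamma}-d_{\pi,\gamma}=\gamma\mu Z_\gamma,\qquad \mu:=d_{\pi,\gamma}(P-P_\pi).
\end{equation}
We have $\mu\one=0$, and $\|\mu\|_1\le2\bar D_\gamma$ by the triangle inequality. The bound follows from (\ref{eq:tau}).

For optimality, fix $\delta\in(0,1)$ and take the action set to be $\mathcal S$. In state $i$, action $j$ leads to $j$ with probability $1-\delta$, and to a draw from $P(i,\cdot)$ with probability $\delta$. This MDP is ergodic, and the policy $\pi'(j\mid i)=P(i,j)$ induces $P$. Let the rows $x\ne y$ attain $\tau(Z_\gamma)$, and choose $i$ with $P(i,x)>0$. Obtain $\pi$ from $\pi'$ by moving probability $\varepsilon\in(0,P(i,x))$ from action $x$ to action $y$ in state $i$. Then $\bar D_\gamma=\varepsilon d_{\pi,\gamma}(i)>0$. The vector $\mu$ has entry $(1-\delta)\bar D_\gamma$ at $x$, the opposite entry at $y$, and zeros elsewhere. By (\ref{eq:perturb}),
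\[
\TV(d_{\pi',\gamma}\,\|\,d_{\pi,\gamma})=(1-\delta)\,\xi^*_\gamma(P)\,\bar D_\gamma .
\]
Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $0<\gamma<\beta<1$, and write $\beta=\gamma^\rho$ with $\rho\in(0,1)$.

(a) Lemma~\ref{lem:compare} says that $\artanh\theta_\beta\ge\rho\artanh\theta_\gamma$. Dividing by $\log(1/\beta)=\rho\log(1/\gamma)$ gives monotonicity. The limit follows from $\theta_\gamma=(1/\gamma-1)\xi^*_\gamma$ and the continuity of $\xi^*_\gamma$ at $1$.

(b) Lemma~\ref{lem:compare} and the concavity of $\tanh$ on $[0,\infty)$ give $\theta_\beta\ge\rho\theta_\gamma$. Bernoulli's inequality gives $1/\beta-1<\rho(1/\gamma-1)$. Hence
\[
\xi^*_\beta=\frac{\theta_\beta}{1/\beta-1}>\frac{\theta_\gamma}{1/\gamma-1}=\xi^*_\gamma .
\]
By continuity, strict monotonicity extends to $(0,1]$.

(c) By (a), $\artanh\theta_\gamma\le\xi^*_1\log(1/\gamma)$, which is the upper bound. By (\ref{eq:cycle}), even cycles attain it. For the lower bound, put $t=(1-\gamma)/\gamma$ and work on the $P$-invariant space of row vectors of sum zero, with the $\ell_1$ norm. On this space $X=\gamma Z_\gamma$ is the inverse of $tI+I-P$, and $Y=Z_1$ is the inverse of $I-P$. Their operator norms are $\xi^*_\gamma$ and $\xi^*_1$. The resolvent identity $Y=X+tXY$ gives $\xi^*_1\le\xi^*_\gamma(1+t\xi^*_1)$, which is the lower bound. With two states the space is one-dimensional and $X,Y$ are positive scalars, so equality holds.
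\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kemeny}]
The minimum of the left side over $x,y$ is $1-\theta_\gamma$. For $\Lambda=\frac{\gamma}{1-\gamma}(I-P)$ we have $(I+\Lambda)^{-1}=G_\gamma$ and $K(\Lambda)=\frac{1-\gamma}{\gamma}(\kappa-1)$. Lemma~\ref{lem:exp} therefore gives
\begin{equation}\label{eq:first}
1-\theta_\gamma\ge\exp\big(-(1/\gamma-1)(\kappa-1)\big).
\end{equation}

For the other bound, we split each time step into $N$ steps. Define an irreducible chain on $\mathcal S\times\{0,\dots,N-1\}$ as follows. It moves from $(i,j)$ to $(i,j+1)$ if $j<N-1$, and from $(i,N-1)$ to $(i',0)$ with probability $P(i,i')$. Its steady-state distribution is $d(i)/N$, and the mean hitting time of $(i,j)$ from $(x,0)$ is $NH(x,i)+j$. By (\ref{eq:kemeny}), its Kemeny's constant $\kappa_N$ satisfies
\begin{equation}\label{eq:subdiv}
\kappa_N-1=N(\kappa-1)+\frac{N-1}2 .
\end{equation}
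With discount factor $\beta=\gamma^{1/N}$, its discounted distribution from $(x,0)$ gives the state $(i,j)$ the mass
\[
G_\gamma(x,i)\cdot\frac{(1-\beta)\beta^j}{1-\gamma}.
\]
The second factor is a probability distribution in $j$ that does not depend on $x$. So the rows $(x,0)$ and $(y,0)$ have the same common mass as the rows $x$ and $y$ of $G_\gamma$. Applying (\ref{eq:first}) to the new chain gives
\[
1-\theta_\gamma\ge\exp\Big(-(\gamma^{-1/N}-1)\Big(N(\kappa-1)+\frac{N-1}2\Big)\Big).
\]
As $N\to\infty$, the right side tends to $\gamma^{\kappa-1/2}$. The bound on $\xi^*_\gamma$ follows from (\ref{eq:xistar}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
If $\kappa-1\le k$, Theorem~\ref{thm:kemeny} gives
\[
\xi^*_\gamma\le\frac{\gamma(1-\gamma^{k+1/2})}{1-\gamma}
=\sum_{j=1}^k\gamma^j+\frac{\gamma^{k+1}}{1+\sqrt\gamma}
\le\sum_{j=1}^k\gamma^j+\frac12 .
\]
For the lower bound, take the states $0,\dots,k$. Each state $j\ge1$ moves to $j-1$. State $0$ moves to $k$ with probability $\varepsilon>0$ and stays in place otherwise. This chain is irreducible, and $H(k,j)=k-j$ gives $\kappa-1\le k$. As $\varepsilon\to0$, we have $G_\gamma(0,0)\to1$ and $G_\gamma(k,0)\to\gamma^k$. Thus $\liminf\theta_\gamma\ge1-\gamma^k$, and (\ref{eq:xistar}) gives $\Xi_\gamma(k)\ge\sum_{j=1}^k\gamma^j$.

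Finally, the cycle of length $2m$ has $\kappa-1/2=m$, and $1-\theta_\gamma\le2\gamma^m$ by (\ref{eq:cycle}). If $c>1/2$, this is less than $\gamma^{\kappa-c}$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
The performance bound combines (\ref{eq:surrogate}), Proposition~\ref{prop:opt}, Theorem~\ref{thm:mono}(c) and Theorem~\ref{thm:kemeny}. Write $K=\kappa_{\pi'}-1>0$. The inequality $1-e^{-z}<\min\{1,z\}$, applied with $z=(1-\gamma)K/\gamma$, gives $\bar\xi_\gamma<\min\{\gamma/(1-\gamma),K\}$. The second entry of the minimum in (\ref{eq:ma}) is
\[
\frac{\gamma K}{|\gamma-(1-\gamma)K|}\ge\frac{\gamma K}{\max\{\gamma,(1-\gamma)K\}}=\min\Big\{K,\frac{\gamma}{1-\gamma}\Big\},
\]
where a zero denominator is read as giving $+\infty$. This proves the last inequality.
\end{proof}

\end{document}
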